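# Summing over Walks: A Short Proof of the Corrected Submodularity Theorem for Learning to Diffuse

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning to diffuse (LTD) selects the heat sources of a dissipative diffusion on a finite graph. Its main theorem asserts that the stable temperature and a regularized objective are monotone and submodular, and that a penalized objective is submodular and vanishes at the empty set. As printed, the theorem is false: each of its three assertions can fail on three nodes. We give necessary and sufficient conditions for the assertions to hold together on all subsets of the candidate sources, with a short proof. The source temperatures must extend to a supersolution of the diffusion equation, the regularization weight must satisfy one inequality per candidate and one per pair, and an explicit constant must vanish. The proof subtracts the temperature from the supersolution and substitutes the resulting equation into itself.

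**Index Terms**—Graph diffusion, source selection, submodularity, supersolution, walk expansion

## 1 Introduction

A diffusion on a graph spreads the values prescribed on a few source nodes to all the others. In the LTD framework of Liu et al. [1], which extends [2], the sources are selected greedily. The justification is Theorem 1 of [1], on the monotonicity and submodularity of the temperature and of the objectives built from it.

That statement cannot be proved without further hypotheses, for three reasons. First, LTD allows unequal source temperatures, so a new source can cool its neighbors. Second, its information gain regularizer is supermodular. Third, the objective need not vanish when there are no sources. The last defect is only a matter of normalization, but the first two are not.

We therefore prove the theorem for every instance in which it is true, and we identify these instances. *The idea is to expand the amount by which the temperature falls short of a supersolution.* This deficit is a sum over walks. The weights of the walks do not depend on the sources, and a source just deletes the walks that visit it. This note contributes the following:

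1) A single identity, derived in a few lines, shows that the temperature is monotone and submodular if the source temperatures extend to a supersolution. The same identity gives the converse.
2) Under that condition, we find exactly the regularization weights for which the two objectives have the claimed monotonicity and submodularity.
3) We give counterexamples to the unconditional statement that follow the rules used in [1] to assign source temperatures.

## 2 A Brief Review of Submodular Diffusion

Submodularity in potential theory goes back to Choquet [3]. In computer vision, Kim et al. [4] established it for the temperature of a linear anisotropic diffusion. Gionis et al. [5] treated an opinion model with a fidelity term, in which all selected nodes take the largest possible value. Their proof adds a copy of every node and compares absorbing random walks on the enlarged graph.

The shortest earlier proofs that we know are those of Yi et al. [6] and Boyd et al. [7, Lemmas 2.3 and 3.3]. They first identify the solution with a hitting probability and then compare events. There too the selected nodes share one value. With unequal values the comparison does not apply as it stands, because a new source may intercept a walk on its way to a hotter one.

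Two known ideas are closest to our argument. Clark et al. [8, Lemma 4] show, one walk at a time, that the probability of reaching a node at a given time while avoiding a set is supermodular in the set. Also, writing a supersolution as the potential of its residual is the classical Riesz decomposition for transient Markov chains [9]. The sufficiency part of our first assertion could be deduced from these, and we claim neither idea as new.

The simplification comes from applying them directly to the linear system. No auxiliary graph, hitting time, Markov property or maximum principle is needed. Guidance and unequal temperatures cost no extra step, and the converse comes from the same formula. For equal temperatures without guidance, the argument is an algebraic form of the hitting probability proof, and the saving is smaller. The appendix of [1] was not available to us, so we discuss only the statement and definitions in its main text.

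## 3 Preliminaries

### 3.1 Notations and Definitions

Let $V$ be a finite set of nodes and $F\subseteq V$ the set of candidate sources, with $F=V$ allowed. We write $S+p$ and $S-p$ for adding and removing a node. Inequalities between functions on $V$ are pointwise. Logarithms are natural, and $0\log0=0$.

For a function $\Phi$ on the subsets of $F$ and distinct $p,q\in F\setminus S$, put

$$\Delta_p\Phi(S)=\Phi(S+p)-\Phi(S),\qquad D_{pq}\Phi(S)=\Delta_p\Phi(S)-\Delta_p\Phi(S+q).$$

The function is *monotone* if all gains $\Delta_p\Phi(S)$ are nonnegative. It is *submodular* if the gains do not increase as $S$ grows, or equivalently if all $D_{pq}\Phi(S)$ are nonnegative. Both notions refer to all subsets of $F$.

### 3.2 Problem Statement

The data are affinities $k(x,y)\ge0$, which vanish between non-neighbors, a dissipation conductance $z>0$, a fidelity weight $\lambda\ge0$, a guidance map $u:V\to\mathbb R$, and source temperatures $s:F\to\mathbb R$. Set

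$$d_x=z+\sum_{y\in V}k(x,y),\qquad P(x,y)=\frac{k(x,y)}{d_x+\lambda},\qquad b(x)=\frac{\lambda u(x)}{d_x+\lambda}.$$

For $S\subseteq F$, the stable temperature $f_S$ is defined by [1, Eq. (10)], which reads

$$f_S=s\ \text{ on }S,\qquad f_S=Pf_S+b\ \text{ on }V\setminus S. \tag{1}$$

Since $z>0$, the largest row sum $\theta$ of $P$ is less than $1$. Thus (1) is the fixed point equation of a contraction in the maximum norm and has a unique solution.

The regularizer uses category probabilities $p_c(p)\in[0,1]$ and transition probabilities $p_t(q|p)\in[0,1]$ on $F$. Define the nonnegative numbers

$$\eta_p=-p_c(p)\log p_c(p),\qquad c_{pq}=-p_c(p)\,p_t(q|p)\log p_t(q|p).$$

The loss and the regularizer of [1, Eqs. (5)–(7)] are

$$L(S)=\sum_{x\in V}f_S(x),\qquad R(S)=\sum_{p\in F\setminus S}\eta_p-\sum_{p\in F\setminus S,\ q\in S}c_{pq}. \tag{2}$$

For a weight $\gamma\ge0$ and penalties $w(p)\ge0$, the objectives are

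$$H(S)=L(S)+\gamma R(S),\qquad \hat H(S)=H(S)-\sum_{p\in S}w(p).$$

Theorem 1 of [1] claims, with no further hypothesis, monotonicity and submodularity of $f$, the same for $H$, and submodularity of $\hat H$ together with $\hat H(\emptyset)=0$.

## 4 Summing over Walks

We first compute the gains of the temperature, then the second differences of the objectives. The corrected theorem is read off from these two formulas.

### 4.1 An Expansion of the Temperature Deficit

Let $v:V\to\mathbb R$ be any extension of $s$, and let $r=v-Pv-b$ be its residual. A *walk* is a finite sequence of nodes $\omega=(x_0,\dots,x_\ell)$ with $\ell\ge0$, repetitions allowed. Its weight is

$$\mu(\omega)=P(x_0,x_1)\cdots P(x_{\ell-1},x_\ell)\,r(x_\ell).$$

By (1), the deficit $e=v-f_S$ vanishes on $S$ and satisfies $e=r+Pe$ outside $S$. Substituting this equation into itself repeatedly gives

$$v(x)-f_S(x)=\sum_{\omega\text{ starts at }x\text{ and avoids }S}\mu(\omega). \tag{3}$$

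Indeed, the remainder after $\ell$ steps is at most $\theta^\ell\|e\|_\infty$ in absolute value. The sum converges absolutely, because the walks of length $\ell$ from $x$ have total absolute weight at most $\theta^\ell\|r\|_\infty$.

Subtracting (3) for $S+p$ from (3) for $S$ yields

$$f_{S+p}(x)-f_S(x)=\sum_{\omega\text{ starts at }x,\text{ visits }p,\text{ avoids }S}\mu(\omega). \tag{4}$$

*If $r\ge0$, every term is nonnegative and enlarging $S$ only removes terms. Hence $f$ is monotone and submodular.*

### 4.2 Second Differences of the Objectives

Fix distinct $p,q\in F\setminus S$. The operator $D_{pq}$ annihilates every term that depends on the membership of at most one of $p,q$. So it annihilates the penalty, and in $R$ it leaves only the terms indexed by $(p,q)$ and $(q,p)$. These give $D_{pq}R(S)=-(c_{pq}+c_{qp})$. In particular, $R$ is supermodular.

For $L$, sum (4) over $x$ and subtract the same formula with $S+q$ in place of $S$. Altogether,

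$$D_{pq}\hat H(S)=D_{pq}H(S)=\underbrace{\sum_{\omega\text{ visits }p\text{ and }q,\text{ avoids }S}\mu(\omega)}_{D_{pq}L(S)}\;-\;\gamma(c_{pq}+c_{qp}). \tag{5}$$

### 4.3 The Corrected Theorem and Optimization

We use one condition on the sources and two on the weight $\gamma$.

**(A)** The function $s$ extends to a *supersolution*, that is, to some $v:V\to\mathbb R$ with $v\ge Pv+b$.

**(B)** $\gamma(c_{pq}+c_{qp})\le D_{pq}L(F-p-q)$ for all distinct $p,q\in F$.

**(C)** $\gamma R(F-p)\le L(F)-L(F-p)$ for all $p\in F$.

**Theorem 1:** For the model of Section 3.2, we have:

1) $f$ is monotone and submodular if and only if (A) holds. Moreover, (A) is equivalent to $f_F\ge Pf_F+b$.
2) Under (A), $H$ is monotone and submodular if and only if (B) and (C) hold. Both hold when $\gamma=0$.
3) Under (A), $\hat H$ is submodular if and only if (B) holds. In all cases $\hat H(\emptyset)=L(\emptyset)+\gamma\sum_{p\in F}\eta_p$. If $u\ge0$, this is zero exactly when $\lambda u\equiv0$ and $\gamma\sum_{p\in F}\eta_p=0$.

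The few remaining steps of the proof are in the Appendix.

The three assertions of [1] thus hold together precisely when (A), (B) and (C) hold and the constant in 3) is zero. No instance in which the printed theorem is true has been lost. Condition (A) is decided by one linear solve. Conditions (B) and (C) reduce the exponentially many defining inequalities to $O(|F|^2)$ of them.

For optimization, the constant can be subtracted. Nemhauser et al. [10] proved that, for a monotone submodular function vanishing at $\emptyset$, $n$ greedy steps attain at least $1-1/e$ times the maximum over sets of size at most $n$. Here $e$ is Euler's number. Under (A)–(C), the set $S_n$ obtained by $n\le|F|$ greedy steps in $F$ therefore satisfies

$$H(S_n)-H(\emptyset)\ge(1-1/e)\max_{S\subseteq F,\ |S|\le n}\big(H(S)-H(\emptyset)\big).$$

## 5 The Conditions in Visual Analysis

We now examine the two rules by which [1] assigns source temperatures. For each, we give sufficient conditions that need no linear solve, followed by a counterexample.

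### 5.1 Guided Sources for Saliency Detection

Here $\gamma=0$ and $s=u$ on $F$. Taking $v=u$ shows that (A) holds if

$$d_x\,u(x)\ge\sum_y k(x,y)u(y)\qquad\text{for all }x\in V.$$

When $F=V$ the extension is unique, so this inequality is also necessary.

**Counterexample:** Let $V=F=\{1,2,3\}$ be the path $1-2-3$ with any positive edge affinities. Take any $z>0$ and $\lambda\ge0$, and let $s=u=(1,0,0)$. Put $\alpha=P(2,1)$, $\beta=P(2,3)$ and $\delta=P(3,2)$, all of which lie in $(0,1)$. Solving (1) gives

$$f_{\{1\}}=\Big(1,\frac{\alpha}{1-\beta\delta},\frac{\alpha\delta}{1-\beta\delta}\Big),\qquad f_{\{1,3\}}=(1,\alpha,0),\qquad f_{\{1,2\}}=f_{\{1,2,3\}}=(1,0,0).$$

Hence

$$\Delta_3L(\{1\})<0=\Delta_3L(\{1,2\}).$$

So $f$ and $H=L$ are neither monotone nor submodular, and $\hat H$ is not submodular. All three printed assertions fail. Only nonempty sets are involved, so no convention at $\emptyset$ can repair them. By continuity, the failure persists for $s=u=(1,\varepsilon,\varepsilon)$ with small $\varepsilon>0$. If $\lambda>0$, we also have $\hat H(\emptyset)\ge b(1)>0$.

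### 5.2 Regularized Sources for Object Tracking

Here there is no guidance, so we take $\lambda=0$, and $s=p_c$. If all sources have one temperature $\sigma>0$, the constant extension has residual $r(x)=z\sigma/d_x>0$, and (A) holds.

More generally, suppose that some extension has $r\ge0$. Keeping only the walks $(p,q)$ and $(q,p)$ in (5), and only the walk $(p)$ in the sum of (4) over $x$, we see that (B) and (C) follow from

$$\gamma(c_{pq}+c_{qp})\le P(p,q)r(q)+P(q,p)r(p),\qquad \gamma\eta_p\le r(p).$$

For (C) we used $R(F-p)\le\eta_p$. In particular, if $r>0$ on $F$ and $p_t$ is supported on edges, all sufficiently small $\gamma$ are allowed.

**Counterexample:** Let $V=F$ be a triangle with unit affinities, let $s=p_c\equiv1$, and let $p_t(q|p)=1/2$ for $q\ne p$. Then (A) holds, $\eta_p=0$ and $c_{pq}=\tfrac12\log2$. On sets of size $1$, $2$ and $3$, the loss $L$ equals

$$1+\frac2{1+z},\qquad 2+\frac2{2+z},\qquad 3.$$

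Condition (B) becomes

$$\gamma\log2\le\frac{2z}{(1+z)(2+z)}.$$

For every larger $\gamma$, neither $H$ nor $\hat H$ is submodular, and the violation again involves only nonempty sets. For example, $z=0.01$ and $\gamma=0.015$ give a violation. A bound on $\gamma$ is thus needed even when all sources have the same temperature.

## 6 Conclusions and Future Work

The submodularity theorem for LTD is false as printed, and its exact range of validity follows from the expansion (3). When the source temperatures extend to a supersolution, the walk weights are nonnegative. This gives the claims about the temperature at once and reduces the monotonicity and submodularity of the objectives to (B) and (C).

Two questions remain. First, we have not tested how often the conditions hold on the benchmarks of [1], whose experimental results are not in question here. Second, our necessity statements concern all subsets of $F$. Greedy selection with a small budget may have useful guarantees under weaker conditions.

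## Appendix: Proof of Theorem 1

**Assertion 1).** Under (A), choose $v$ with $r\ge0$. Then $f$ is monotone and submodular by (4).

Conversely, suppose that $f$ is monotone. Take $v=f_F$, so that $r=0$ outside $F$. For $p\in F$, apply (4) with $S=F-p$ and $x=p$. A walk of nonzero weight ends in $F$, so if it avoids $F-p$ it ends at $p$. Therefore

$$0\le f_F(p)-f_{F-p}(p)=N\,r(p),$$

where $N$ is a sum of products of entries of $P$, and $N\ge1$ because of the walk $(p)$. Thus $r\ge0$, that is, $f_F\ge Pf_F+b$. This in turn implies (A).

**Assertions 2) and 3).** Assume (A) and choose $v$ with $r\ge0$. The right side of (5) does not increase as $S$ grows, so it is smallest at $S=F-p-q$. Hence each of $H$ and $\hat H$ is submodular exactly when (B) holds.

If $H$ is submodular, the gain $\Delta_pH(S)$ is smallest at $S=F-p$. Since $R(F)=0$, its value there is $L(F)-L(F-p)-\gamma R(F-p)$. So $H$ is then monotone exactly when (C) holds. The right sides of (B) and (C) are nonnegative by (5) and (4), which settles the case $\gamma=0$.

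Finally, the formula for $\hat H(\emptyset)$ is (2) at $S=\emptyset$. If $u\ge0$, then $f_\emptyset=\sum_{\ell\ge0}P^\ell b\ge b\ge0$. So $L(\emptyset)\ge0$, with equality exactly when $\lambda u\equiv0$. As $\gamma\sum_p\eta_p\ge0$, the last claim follows. ∎
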